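# One-Bit Clustering without Dithering: A $p^{1/4}$ Barrier for Sub-Gaussian Mixtures with Dependent Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Yang recently clustered symmetric two-component sub-Gaussian mixtures in $\mathbb R^p$ from one dithered bit per entry. They also showed that the undithered sign quantizer can fail at separation of order $\sigma\sqrt p$, where $\sigma$ is the noise level. We determine how far the randomness can be reduced when each of the $n$ samples is encoded into $p$ bits by its own arbitrary map. If the noise entries may be dependent, every deterministic scheme needs separation $\Delta\gtrsim\sigma p^{1/4}$ for exact recovery, however large $n$ is. This barrier is attained for centers of norm at most $\sigma\sqrt p$ when $C\log^5p\le n\le\exp(c\sqrt p/\log p)$. In the same range and for a fixed failure probability, a total of $\log_2\log p+O(1)$ shared random bits brings the separation within polylogarithmic factors of the unquantized threshold. That many bits are also needed to beat the barrier by any power of $p$. If the noise entries are independent, as in the model of Chen and Yang, we come within polylogarithmic factors using no randomness at all. Our schemes require knowledge of $\sigma$ and $\Delta$ and take exponential time.

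## 1 Introduction

Dithering, the addition of random noise before quantization, is a standard tool for learning from coarsely quantized data. Chen and Yang [4] recently brought it to clustering. They study the model
$$X_i=\eta_i\theta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with an unknown center $\theta\in\mathbb R^p$, unknown labels $\eta\in\{-1,1\}^n$, and noise with independent, symmetric, $\sigma$-sub-Gaussian entries. The misclassification rate of an estimator is
$$\ell(\hat\eta,\eta)=\frac1n\min_{s=\pm1}\#\{i:\hat\eta_i\ne s\eta_i\},$$
and *exact recovery* means $\hat\eta=\pm\eta$. They rotate the samples by a Haar matrix, add $np$ independent uniform dithers and keep the signs. For $p\gtrsim\log n\log\log n$, they obtain exact recovery at separation
$$\|\theta\|_2^2\asymp\sigma^2\log(np)\Big(\log n+\sqrt{p\log n/n}\Big).\tag{1.2}$$
This is the unquantized threshold of Ndaoud [10], multiplied by a factor of order $\log(np)$.

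To justify the dither, [4, Remark 2.3] gives an example with $\|\theta\|_2\asymp\sigma\sqrt p$ in which $\mathrm{sign}(X_i)$ carries no information. That example rules out a single quantizer, which leaves the following question:

> *How much randomness does one-bit clustering need, and what separation is required without any?*

We answer it for arbitrary encoders $\mathbb R^p\to\{-1,1\}^p$, which may differ from sample to sample. We consider the noise of [4] as well as general sub-Gaussian noise vectors, whose entries may be dependent, as in Lu and Zhou [9]. For this summary, fix a small failure probability, let $\Delta\le\|\theta\|_2\le\sigma\sqrt p$ with $\Delta$ and $\sigma$ known, and suppose that
$$C\log^5p\le n\le\exp\big(c\sqrt p/\log p\big).\tag{1.3}$$

1. **Deterministic encoders.** With dependent entries allowed, the threshold for exact recovery is $\Delta\asymp\sigma p^{1/4}$, with no logarithmic gap (Corollary 3.1). Unlike (1.2), it does not improve with $n$. The lower bound holds even if the decoder knows $\theta$ and the noise law.
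2. **A few random bits.** For the same noise, $\log_2\log p+O(1)$ shared random bits suffice at $\Delta=\sigma(1+p/n)^{1/4}\,\mathrm{polylog}(np)$. That many are necessary whenever $\Delta\le\sigma p^{1/4-\epsilon}$ for a fixed $\epsilon>0$ (Corollary 3.2).
3. **Independent entries.** For the noise of [4], deterministic encoders already succeed at $\Delta=\sigma(1+p/n)^{1/4}\,\mathrm{polylog}(np)$ (Theorem 2.2). Deterministic encoders that treat each entry separately need $\Delta>\sigma\sqrt p/3$ (Remark 3.2).

Thus, up to polylogarithmic factors, the separation (1.2) can be achieved without randomness, and it can be achieved without independence of the entries. When $n$ is a power of $p$, no scheme can dispense with both.

The closest earlier result is the example in [4] recalled above. The minimax lower bound of [4] concerns the uniformly dithered quantizer under Gaussian noise. Limited shared randomness has been studied for distributed goodness-of-fit testing [1], for Gaussian mean testing [3], and for the one-bit transmission of a real number [2, 7]. In [3] the noise law is fixed, whereas our barrier comes from its being unknown to the encoders. We are not aware of an earlier clustering lower bound that separates arbitrary deterministic encoders from randomized ones.

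**Notation.** We write $[m]=\{1,\dots,m\}$ and, from now on, $\|\cdot\|$ for the Euclidean norm. The operator norm is $\|\cdot\|_{op}$ and $H$ is Shannon entropy. Logarithms are natural unless a base is shown. The letters $C,c$ stand for positive universal constants that may change between occurrences. A random vector $\xi$ is *$s$-sub-Gaussian* if $\mathbb Ee^{\langle t,\xi\rangle}\le e^{s^2\|t\|^2/2}$ for all $t$. We always assume $n,p\ge2$.

**Overview.** Section 2 describes our schemes and their guarantees. Section 3 gives the lower bound and combines it with these guarantees. Section 4 lists open problems. Full proofs are in the appendices.

## 2 Main Results

We work with two noise classes. The second is that of [4].

**Assumption 2.1.** The vectors $\varepsilon_1,\dots,\varepsilon_n$ are i.i.d., symmetric and $\sigma$-sub-Gaussian.

**Assumption 2.2.** Assumption 2.1 holds and the entries of $\varepsilon_i$ are independent.

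An *$N$-seed scheme* has three parts:

- a random seed $\omega\in[N]$, independent of the data;
- measurable encoders $f_{i,\omega}:\mathbb R^p\to\{-1,1\}^p$;
- a decoder that computes $\hat\eta$ from $\omega$ and $f_{1,\omega}(X_1),\dots,f_{n,\omega}(X_n)$.

The encoders have no other randomness, so $N=1$ is the deterministic case. The scheme may depend on $(n,p,\sigma,\Delta)$. For $0<\Delta\le\sigma\sqrt p$, let
$$\Psi_N(\Delta)=\inf_{N\text{-seed schemes}}\ \sup\ \mathbb P(\hat\eta\ne\pm\eta),$$
where the supremum is over $\Delta\le\|\theta\|\le\sigma\sqrt p$, all $\eta$, and all noise laws obeying Assumption 2.1. This quantity is nonincreasing in $N$ and in $\Delta$.

Fix $\delta\in(0,1/2)$ and put $L=\log(np/\delta)$. Our upper bounds assume, for a sufficiently large universal constant $C_0$, that
$$n\ge C_0\log^2p,\qquad C_0\Big(L\log p+\log^2p\,\sqrt{pL/n}\Big)\le\frac{\Delta^2}{\sigma^2}\le p.\tag{2.1}$$
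For fixed $\delta$, the lower limit on $\Delta^2$ agrees with (1.2) up to polylogarithmic factors.

We now describe the scheme, with the data rescaled so that $\sigma=1$. Each message has two parts. The *pilot* helps to estimate the center, and the *sketch* is used to classify the sample. Set
$$J=\lceil\log_2p\rceil,\qquad m=48J,\qquad j_0=\min\{J,\lfloor10^{-4}\delta N\rfloor\}.$$
It will be enough to treat $N\le2\cdot10^4J/\delta$, with $\omega$ uniform on $[N]$.

For the pilots, split $[p]$ into blocks $I_1,\dots,I_m$ of size at most $2p/m$, and let $x^r$ be the restriction of $x$ to $I_r$. Split $[n]$ into groups $G_{rs}=G_{sr}$, $1\le r\le s\le m$, of size at least $n/m^2\ge2$. Put $G_r=\bigcup_sG_{rs}$.

For the sketches, let $c_1=10^{-7}$, and for each *level* $j\in[J]$ put
$$\rho_j=\frac{\Delta}{72\sqrt j},\qquad k_j=\Big\lfloor\frac p{100j}\Big\rfloor,\qquad h_j=\Big\lceil\frac{c_1\Delta^2}{j}\Big\rceil .$$
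We fix the following objects in advance. Their existence is checked in Appendix A.

- A dictionary $\mathcal W_j$ of at most $p5^{h_j}$ unit vectors, such that
$$\max_{w\in\mathcal W_j}\langle w,x\rangle\ge\tfrac12\sqrt{h_j/p}\,\|x\|\qquad\text{for all }x.\tag{2.2}$$
- Matrices $A_{j,\iota}\in\mathbb R^{k_j\times p}$ with $\|A_{j,\iota}\|_{op}\le1$, indexed by $\iota\in\mathcal I_j=[n]\times[N]\times\mathcal W_j$, such that
$$\#\{\iota\in\mathcal I_j:\|A_{j,\iota}\theta\|<\rho_j\}\le2448j\qquad\text{whenever }\|\theta\|\ge\Delta.\tag{2.3}$$
We call these indices *bad* for $\theta$.
- A smallest $(\rho_j/8)$-net $\mathcal N_j$ of the centered ball of radius $2^j\Delta$ in $\mathbb R^{k_j}$.

**Algorithm 1 (Encoder of sample $i$).** If $\|X_i\|>4\sqrt p$, encode $0$ in place of $X_i$.

1. *Pilot.* If $i\in G_{rs}$, round the entries of $X_i^r$ and $X_i^s$ to the nearest multiples of $p^{-2}$. Send the results $\tilde X_i^r$ and $\tilde X_i^s$.
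2. *Level.* Send the smallest $j\ge\max\{j_0,1\}$ with $\|X_i\|\le2^j\Delta$.
3. *Sketch.* Send a maximizer $w_i$ of $\langle w,X_i\rangle$ over $\mathcal W_j$. With $A_i=A_{j,(i,\omega,w_i)}$, send a point $y_i\in\mathcal N_j$ nearest to $A_iX_i$.

**Algorithm 2 (Decoder).**

1. *Initialization.* Let $(\hat r,\hat z)$ maximize, over $r\in[m]$ and $z\in\{-1,1\}^{G_r}$,
$$\phi(r,z)=\min_{\emptyset\ne S\subsetneq G_r}\Big\langle\frac1{|S|}\sum_{l\in S}z_l\tilde X_l^r,\ \frac1{|G_r\setminus S|}\sum_{l\in G_r\setminus S}z_l\tilde X_l^r\Big\rangle .$$
2. *Center.* For each $i$, let $\hat\theta_i\in\mathbb R^p$ be the vector whose block $s$ is the average of $\hat z_l\tilde X_l^s$ over $l\in G_{\hat rs}\setminus\{i\}$.
3. *Labels.* Let $j$ be the level of sample $i$ and let $T_i=\langle y_i,A_i\hat\theta_i\rangle$. Output
$$\hat\eta_i=\begin{cases}\mathrm{sign}(T_i),&|T_i|\ge\rho_j^2/2,\\ \mathrm{sign}\langle w_i,\hat\theta_i\rangle,&\text{otherwise.}\end{cases}\tag{2.4}$$

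### 2.1 Recovery Guarantees

**Theorem 2.1 (Exact recovery with few or no random bits).** Assume (2.1). For every $N\ge1$,
$$\Psi_N(\Delta)\le\delta+C\exp\Big(-c\,2^{c\delta N}\frac{\Delta^4}{\sigma^4p}\Big).$$
Moreover, $\Psi_N(\Delta)\le\delta$ if $N\ge10^4\lceil\log_2p\rceil/\delta$.

For $N=1$ the second term is small once $\Delta$ is a large multiple of $\sigma p^{1/4}$. The proof is in Appendix A.

### 2.2 Recovery Guarantees under Independent Entries

If the entries are independent, a noise vector that is likely to be long contains randomness that the encoder can extract. We let the integer $\sum_l\lfloor\sqrt p\,X_{il}/\sigma\rfloor$ select the sketching matrix. Summing independent symbols to extract randomness is a classical idea; see, e.g., [8].

**Theorem 2.2 (Exact recovery without randomness).** Assume (2.1) and $\Delta^2\ge C_0\sigma^2\delta^{-3}\log^4p$. There is a deterministic scheme with $\mathbb P(\hat\eta\ne\pm\eta)\le\delta$ for all $\Delta\le\|\theta\|\le\sigma\sqrt p$, all $\eta$, and all noise laws obeying Assumption 2.2.

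The proof is in Appendix B.

**Remark 2.1.** Neither theorem needs a spikiness condition on $\theta$, and neither proof uses that the $\varepsilon_i$ are symmetric or identically distributed. On the other hand, the method of [4] runs in polynomial time and ours do not.

### 2.3 Technical Overview (Theorem 2.1)

Take $N=1$ and $\sigma=1$, and ignore logarithmic factors.

**(A) Few measurements at high precision.** An adversarial noise law can exploit the rounding error of a deterministic quantizer. We make that error negligible by spending the bits on fewer linear measurements. The price is a kernel, which may contain $\theta$.

**(B) The sample selects its matrix.** The encoder chooses among $e^{c\Delta^2}$ matrices according to the best dictionary element $w_i$. A union bound over this many choices is affordable, so the dependence between $A_i$ and $\varepsilon_i$ is harmless. By (2.3), very few matrices are bad for $\theta$. Fixing such a list at random in advance is in the spirit of Newman [11].

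**(C) A bad choice reveals the label.** By (2.2), $\langle w_i,X_i\rangle\gtrsim\Delta^2/\sqrt p$. The bad dictionary elements form a short list that does not depend on the noise. The noise reaches this correlation with one of them only with probability about $\exp(-c\Delta^4/p)$. Otherwise the correlation comes from $\eta_i\theta$, and the second rule in (2.4) is correct.

**(D) The unknown center.** The samples whose pilots contain a heavy block of $\theta$ can be clustered from that block alone. Between them they also report every other block, which gives an estimate of $\theta$ with one consistent sign.

## 3 Minimax Lower Bound

The lower bound rests on a statement about arbitrary colorings of $\mathbb R^p$. For an integer $B\ge1$, put
$$q_B=12\cdot2^B,\qquad\alpha_B=\frac1{12}\exp\Big(-\frac{64\,q_B^4\,\Delta^4}{\sigma^4p}\Big).$$

**Lemma 3.1 (Confusable centers).** Let $f$ be a map on $\mathbb R^p$ with at most $2^{Bp}$ values, and let $0<\Delta\le\sigma\sqrt p/(4q_B)$. There exist $\theta$ with $\Delta\le\|\theta\|\le q_B\Delta$ and a symmetric $\sigma$-sub-Gaussian vector $\varepsilon$ with finite support, such that the laws $Q_\pm$ of $f(\pm\theta+\varepsilon)$ satisfy
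$$\sum_v\min\{Q_+(v),Q_-(v)\}\ge\alpha_B .$$

**Theorem 3.1 (Minimax lower bound).**

(i) If $1\le k\le n-1$ and $\Delta\le\sigma\sqrt p/(4q_{kN})$, then
$$\Psi_N(\Delta)\ge1-(1-\alpha_{kN}/2)^k.$$

(ii) Suppose that all samples use the same deterministic encoder and $\Delta\le\sigma\sqrt p/96$. There exist $\theta$ with $\Delta\le\|\theta\|\le24\Delta$ and a noise law obeying Assumption 2.1 such that, for uniformly random labels, every decoder has
$$\mathbb E\,\ell(\hat\eta,\eta)\ge\alpha_1/8,\qquad\mathbb P(\hat\eta=\pm\eta)\le(1-\alpha_1/2)^{n-1}.$$

Both parts remain true if the decoder knows $\theta$ and the noise law.

Together with Theorem 2.1, this identifies the deterministic threshold and the amount of randomness needed to cross it.

**Corollary 3.1 (The deterministic threshold).** Assume (1.3). If $\Delta^2\le c\sigma^2p/\log p$, then
$$\frac1{24}\exp\Big(-\frac{C\Delta^4}{\sigma^4p}\Big)\le\Psi_1(\Delta)\le C\exp\Big(-\frac{c\Delta^4}{\sigma^4p}\Big).$$
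As $p\to\infty$ under (1.3), $\Psi_1(\Delta)\to0$ if and only if $\Delta/(\sigma p^{1/4})\to\infty$. If this ratio tends to $0$, then $\Psi_1(\Delta)\to1$.

**Corollary 3.2 (The number of random bits).** Fix $\delta\in(0,1/2)$ and $\epsilon>0$. Under (2.1), failure probability $\delta$ is achieved with $\log_2\log p+O_\delta(1)$ fair random bits. If $n\ge21$, $\Delta\le\sigma p^{1/4-\epsilon}$ and $p$ is large enough, every scheme achieving it uses at least $\log_2\log p-O_\epsilon(1)$ random bits.

**Remark 3.1.** The hard instance depends on the encoders. Part (i) with $N=1$ therefore covers any dithered and rotated quantizer whose pseudorandom seed has been fixed. Part (ii) shows that a common encoder misclassifies a constant fraction of the samples, in expectation, when $\Delta\le c\sigma p^{1/4}$. Such an encoder also needs $\Delta^2\gtrsim\sigma^2\min\{\sqrt{p\log n},\,p\}$ for exact recovery.

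**Remark 3.2.** Deterministic entrywise encoders fail at a much larger separation, even under Assumption 2.2. Let $\sigma=1$ and $f_1(x)=(g_l(x_l))_{l\le p}$ with $g_l:\mathbb R\to\{-1,1\}$. The function $g_l(x)-g_l(-x)$ has at most three values, so it agrees at two of the points $\pm1,\pm1/3$. Write these as $z_l\pm\theta_l$, with $1/3\le\theta_l\le1$ and $|z_l|\le1$. Then
$$g_l(\theta_l+z_l)+g_l(\theta_l-z_l)=g_l(-\theta_l+z_l)+g_l(-\theta_l-z_l).$$
With independent noise entries uniform on $\{\pm z_l\}$, the law of $f_1(X_1)$ does not depend on $\eta_1$, although $\|\theta\|\ge\sqrt p/3$. This extends the example of [4].

**Remark 3.3.** Uncorrelated entries do not remove the barrier. Let $\Sigma\preceq\sigma^2I_p$ be the covariance of the noise in Lemma 3.1. Its equal mixture with $N(0,\sigma^2I_p-\Sigma)$ is symmetric and $\sigma$-sub-Gaussian, has covariance $\sigma^2I_p/2$, and satisfies the lemma with $\alpha_B/2$.

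*Overview of the proof of Lemma 3.1.* Let $\sigma=B=1$. Draw two points of the same color from a grid of spacing about $\Delta/\sqrt p$, and write them as $U\pm D$. An entropy count shows that $D$ stays very uncertain given the midpoint $U$. We can therefore bias $D$ to have a mean of length at least $\Delta$ without changing the law of $U$.

The biased $D$ need not be sub-Gaussian. We repair this by an exponential tilt of relative entropy $O(\Delta^2)$. Spending entropy to suppress correlations is familiar from mean-field decompositions [6]; here one maximization provides the tilt.

Since $U$ is $O(\Delta/\sqrt p)$-sub-Gaussian, the tilt moves it by $O(\Delta^2/\sqrt p)$. Sub-Gaussian noise can supply such a shift with probability of order $\exp(-C\Delta^4/p)$. The details are in Appendix C.

## 4 Conclusion

For general sub-Gaussian noise, centers of norm at most $\sigma\sqrt p$ and sample sizes in (1.3), deterministic one-bit clustering has threshold $\sigma p^{1/4}$. Either about $\log_2\log p$ shared random bits or independence of the noise entries removes this barrier.

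Several questions remain open. Our upper bounds use different encoders for different samples, and we do not know whether Theorem 3.1(ii) is attained by a common encoder. We have not determined the leading constant of the threshold, nor the exact logarithmic factors outside (1.3). Polynomial-time versions of both schemes would also be of interest.

## Appendix A. Proof of Theorem 2.1 (Exact Recovery with Few or No Random Bits)

In all appendices $\sigma=1$. The constants $C,c$ in Appendices A and B do not depend on $C_0$. Condition (2.1) gives $p\ge C_0\log^2p$, so $p$ is as large as we wish. In particular $J\le2\log p$ and $m\le p$, and (2.1) yields
$$L+J\sqrt{pL/n}\le\frac{C\Delta^2}{C_0J}.\tag{A.1}$$

### Step 1. The scheme is well defined

Lemma D.2 provides the dictionaries. We have $\log n\le L$ and $\log N\le L$. By (A.1), for $C_0$ large,
$$\log|\mathcal I_j|\le2L+\log p+h_j\log5\le4c_1\Delta^2/j.\tag{A.2}$$
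Since $k_j\ge p/(144j)$ and $\Delta^2\le p$, the right side is at most $k_j/64$. Lemma D.3 then gives (2.3), because $\frac16\sqrt{k_j/p}\,\Delta\ge\rho_j$ and $17p/k_j\le2448j$. Every level is at most $J$, because $2^J\Delta\ge4\sqrt p$.

A pilot has at most $4p/m$ entries, each with at most $p^3$ values. It therefore takes at most $2^{p/4}$ values. The volumetric bound [14, Corollary 4.2.13] says that a ball of radius $R$ in $\mathbb R^k$, or its boundary sphere, has an $e$-net of size at most $(1+2R/e)^k$. Hence
$$|\mathcal N_j|\le\big(1+1152\cdot2^j\sqrt j\big)^{k_j}\le2^{12jk_j}\le2^{p/8}.$$
The triple $(j,w_i,y_i)$ takes at most $Je^{4c_1p}2^{p/8}\le2^{p/4}$ values. So the whole message fits into $p$ bits.

### Step 2. Estimating the center

**Lemma A.1.** Assume (2.1), and let $v_i,v_i'\in\mathbb R^p$ be functions of $(X_i,\omega)$. With probability at least $1-\delta/2$, both of the following hold.

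(a) For all $i$, $\Delta/2\le\|X_i\|\le4\sqrt p$.

(b) There is a sign $\varsigma$ such that, for all $i$ and $v\in\{v_i,v_i'\}$,
$$|\langle v,\varsigma\hat\theta_i-\theta\rangle|\le\frac{C\Delta^2}{C_0J\sqrt p}\,\|v\|.$$

*Proof.* By Lemma D.1, we have $\|\varepsilon_i\|\le3\sqrt p$ and $\langle\eta_i\varepsilon_i,\theta/\|\theta\|\rangle\ge-\Delta/2$, except with probability $e^{-p}+e^{-\Delta^2/8}\le2e^{-4L}$. So (a) fails with probability at most $2ne^{-4L}$.

*Initialization.* Let $\Gamma_r(S)$ be the inner product in the definition of $\phi$, evaluated at $z=\eta|_{G_r}$. By symmetry between $S$ and its complement, suppose $k=|S|\le|G_r|/2$. Then $k'=|G_r|-k\ge\max\{k,n/(2m)\}$.

Let $\xi$ and $\xi'$ be the averages of $\eta_l\varepsilon_l^r$ over $S$ and over $G_r\setminus S$. They are independent and sub-Gaussian with parameters $k^{-1/2}$ and $k'^{-1/2}$, and their dimension is at most $2p/m$. Apply Lemma D.1 with $u=4kL$. Except with probability $4e^{-4kL}$,
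$$\langle\theta^r,\xi\rangle,\ \langle\theta^r,\xi'\rangle\ge-\sqrt{8L}\,\|\theta^r\|,\qquad\|\xi'\|\le4\sqrt{p/n+L},\qquad\langle\xi,\xi'\rangle\ge-\sqrt{8L}\,\|\xi'\|.$$
There are at most $n^k\le e^{kL}$ sets of size $k$. These bounds therefore hold for all $r$ and $S$, except with probability $8me^{-3L}$.

Under (a), rounding changes $\langle\theta^r+\xi,\theta^r+\xi'\rangle$ by at most $1$. Thus, for all $r$ and $S$,
$$\Gamma_r(S)\ge\tfrac12\|\theta^r\|^2-\tau,\qquad\tau:=C\big(L+\sqrt{pL/n}\big)<\frac{\Delta^2}{4m},$$
where the last inequality is (A.1). Some block has $\|\theta^r\|^2\ge\Delta^2/m$, so $\max\phi>\tau$. If $z\ne\pm\eta|_{G_r}$, the choice $S=\{l:z_l\ne\eta_l\}$ gives $\phi(r,z)\le-\Gamma_r(S)\le\tau$. Hence $\hat z=\varsigma\,\eta|_{G_{\hat r}}$ for a sign $\varsigma$.

*Center.* For fixed $r$ and $i$, let $\zeta_{r,i}\in\mathbb R^p$ have block $s$ equal to the average of $\eta_l\varepsilon_l^s$ over $G_{rs}\setminus\{i\}$. As $s$ varies, these sets are disjoint and have size at least $n/(2m^2)$. So $\zeta_{r,i}$ is $m\sqrt{2/n}$-sub-Gaussian and independent of $(X_i,\omega)$. By Lemma D.1, except with probability $4nme^{-4L}$,
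$$|\langle v,\zeta_{r,i}\rangle|\le4m\sqrt{L/n}\,\|v\|\qquad\text{for all }r,\ i\text{ and }v\in\{v_i,v_i'\}.$$
On the preceding events, $\|\varsigma\hat\theta_i-\theta-\zeta_{\hat r,i}\|\le p^{-3/2}$. Now (b) follows from (A.1). The total failure probability is at most $14e^{-2L}\le\delta/2$. ∎

### Step 3. The good events

Let $E_1$ be the event of Lemma A.1 with $v_i=w_i$ and $v_i'=A_i^Ty_i$. The bad indices depend only on $\theta$ and are not random. We define three more events.

Let $E_2$ be the event that
$$|\langle A_{j,\iota}\varepsilon_i,A_{j,\iota}\theta\rangle|\le\frac{\rho_j}8\|A_{j,\iota}\theta\|\qquad\text{for all }j\in[J]\text{ and }\iota=(i,\omega',w)\in\mathcal I_j.$$
Since $\|A_{j,\iota}\|_{op}\le1$, Lemma D.1 together with (A.2) and (A.1) gives
$$\mathbb P(E_2^c)\le\sum_{j\le J}2|\mathcal I_j|e^{-\rho_j^2/128}\le2Je^{-c\Delta^2/J}\le\delta/4.$$
Here we used $4c_1<1/(128\cdot72^2)$.

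Let $E_3$ be the event that the realized seed $\omega$ occurs in no bad index of level $j_0$. If $j_0=0$, let $E_3$ be the sure event. By (2.3), $\mathbb P(E_3^c)\le2448j_0/N\le\delta/4$.

Finally, put
$$t_j=2^{j-3}\Delta\sqrt{h_j/p}\ \ge\ \frac{\sqrt{c_1}}8\cdot\frac{2^j\Delta^2}{\sqrt{jp}}.$$
Let $E_4$ be the event that $\langle w,\varepsilon_i\rangle\le t_j/2$ for every level $j>j_0$ and every bad $(i,\omega',w)\in\mathcal I_j$. Since $4^j/j\ge j2^{j-1}$, we have $t_j^2/8\ge jb$ for $j>j_0$, where $b=c_12^{j_0}\Delta^4/(512p)$. By (2.3) and Lemma D.1,
$$\mathbb P(E_4^c)\le\min\Big\{1,\sum_{j_0<j\le J}2448\,j\,e^{-jb}\Big\}\le Ce^{-b}.\tag{A.3}$$

### Step 4. Every label is correct

Work on $E_1\cap\dots\cap E_4$. We may assume $\varsigma=1$, since the other case flips the signs of both statistics in (2.4). Fix $i$, let $j$ be its level, and put $s=\|A_i\theta\|$. We have $\|y_i-A_iX_i\|\le\rho_j/8$ and $\|A_i^Ty_i\|\le5\sqrt p$. For $C_0$ large,
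$$\begin{aligned}\eta_iT_i&\ge\eta_i\langle y_i,A_i\theta\rangle-\rho_j^2/4&&\blacktriangleright\ \text{by Lemma A.1(b)}\\&\ge s^2-s\rho_j/4-\rho_j^2/4&&\blacktriangleright\ \text{by }E_2\text{ and the net accuracy.}\end{aligned}\tag{A.4}$$
The last expression always exceeds $-\rho_j^2/2$. So the first rule in (2.4) is correct whenever it is used.

The same expression is at least $\rho_j^2/2$ if $s\ge\rho_j$. So the second rule is used only if $(i,\omega,w_i)$ is bad. In that case $j>j_0$ by $E_3$. Moreover $\|X_i\|\ge2^{j-2}\Delta$: this follows from the minimality of $j$ if $j\ge2$, and from Lemma A.1(a) if $j=1$. By (2.2), $\langle w_i,X_i\rangle\ge t_j$. Hence, by $E_4$ and Lemma A.1(b),
$$\eta_i\langle w_i,\hat\theta_i\rangle\ge\langle w_i,X_i\rangle-\langle w_i,\varepsilon_i\rangle-\frac{C\Delta^2}{C_0J\sqrt p}\ge\frac{t_j}4>0.$$
The second rule is therefore correct as well.

### Step 5. Collecting the bounds

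We have shown that $\mathbb P(\hat\eta\ne\pm\eta)\le\delta+\mathbb P(E_4^c)$. If $N\ge10^4J/\delta$, then $j_0=J$ and $E_4$ is sure, so $\Psi_N(\Delta)\le\delta$. Monotonicity extends this bound to $N>2\cdot10^4J/\delta$. If $N<10^4J/\delta$, then $j_0\ge10^{-4}\delta N-1$, and (A.3) gives the claim. ∎

## Appendix B. Proof of Theorem 2.2 (Exact Recovery without Randomness)

### Step 1. The modified scheme

Keep the pilots and Algorithm 2, and assign level $J$ to every sample. Put $u(x)=\sum_l\lfloor\sqrt p\,x_l\rfloor$, so that $|u(x)|\le p^2$ when $\|x\|\le4\sqrt p$.

Index the matrices by $[n]\times\{-p^2,\dots,p^2\}$. The logarithm of the size of this set is at most $3L\le4c_1\Delta^2/J$. Hence Lemma D.3 again gives (2.3), and the event $E_2$, now taken over this index set, again fails with probability at most $\delta/4$.

Sample $i$ uses the matrix $A_i$ with index $(i,u(X_i))$ and sends $u(X_i)$ and $y_i$. It also sends its best element $w_i$ in the dictionary of Lemma D.2 with $h=\lceil p/25\rceil$, so that $\langle w_i,X_i\rangle\ge\|X_i\|/10$. The number of possible messages is at most $2^{p/4}\cdot3p^2\cdot2^{p/8}\cdot p5^h\le2^p$.

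On $E_1\cap E_2$, the bound (A.4) still holds. So sample $i$ can be misclassified only by the second rule, and only if its index is bad. If $\|\varepsilon_i\|\le\Delta/40$, that rule is correct, because $\Delta\le\sqrt p$ gives
$$\eta_i\langle w_i,\varsigma\hat\theta_i\rangle\ge\frac\Delta{20}-\frac\Delta{40}-\frac{C\Delta}{C_0}>0.$$
There are at most $2448J$ bad indices. It therefore suffices to show, for each fixed $(i,u)$, that
$$\mathbb P\big(u(X_i)=u,\ \|\varepsilon_i\|>\Delta/40\big)\le\frac{\delta}{10^4J}.\tag{B.1}$$

### Step 2. The index is spread out or the noise is short

Let $Y_l=\lfloor\sqrt p\,X_{il}\rfloor$, $\pi_l=1-\max_z\mathbb P(Y_l=z)$ and $V=\sum_l\pi_l$. For independent integer-valued variables, the Kolmogorov–Rogozin inequality [12] states that
$$\max_u\mathbb P\Big(\sum_lY_l=u\Big)\le\frac C{\sqrt V}.$$
This proves (B.1) if $V\ge V_0:=(C'J/\delta)^2$, for a suitable universal constant $C'$.

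Now suppose $V<V_0$. Let $(X_{il}',Y_l')$ be an independent copy of $(X_{il},Y_l)$, and put $W_l=X_{il}-X_{il}'$. Then
$$W_l^2\le\frac1p+16\log p\cdot\mathbf 1(Y_l\ne Y_l')+W_l^2\,\mathbf 1(W_l^2>16\log p).$$
We have $\mathbb P(Y_l\ne Y_l')\le2\pi_l$. Since $W_l$ is $\sqrt2$-sub-Gaussian, Cauchy–Schwarz bounds the mean of the last term by $Cp^{-2}$. Therefore
$$\mathbb E\|\varepsilon_i\|^2=\frac12\sum_l\mathbb EW_l^2\le C(1+V_0\log p)\le C\delta^{-2}\log^3p.$$
Markov's inequality and $\Delta^2\ge C_0\delta^{-3}\log^4p$ give $\mathbb P(\|\varepsilon_i\|>\Delta/40)\le C\delta/(C_0\log p)$. This implies (B.1) for $C_0$ large. ∎

## Appendix C. Proofs for Section 3 (Minimax Lower Bound)

### C.1 Proof of Lemma 3.1

Write $q=q_B$, $\alpha=\alpha_B$ and $\gamma=\Delta/\sqrt p$. Put $a=q\gamma$, so that $a\le1/4$.

**Step 1. Two points of the same color.** Let $V$ be uniform on $\{\pm1,\pm3,\dots,\pm(q-1)\}^p$. Given $V$, let $V'$ be uniform among the grid points with $f(\gamma V')=f(\gamma V)$. Then $V'$ is also uniform on the grid, and
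$$H(V,V')=2p\log q-H(f(\gamma V))\ge2p\log q-Bp\log2.$$
The vectors $S=(V+V')/2$ and $T=(V-V')/2$ have integer entries in $(-q,q)$ and determine $(V,V')$. Since $H(S)\le p\log(2q)$,
$$H(T\mid S)\ge p\log\big(q/2^{B+1}\big)=p\log6.\tag{C.1}$$
Both $V$ and $V'$ are $q$-sub-Gaussian by Hoeffding's lemma. By convexity of the exponential, so is $S$.

**Step 2. Biasing the difference while keeping the law of the midpoint.** The weights $2^{-|z|}/3$ sum to one over $\mathbb Z$. By Gibbs' inequality, any integer-valued $Y$ and any integer $z_0$ satisfy
$$H(Y)\le\log3+\log2\cdot\mathbb E|Y-z_0|.\tag{C.2}$$

We realize $(S,T)$ by the Rosenblatt construction [13]. Let $u_1,\dots,u_p$ be i.i.d. uniform on $(0,1)$ and independent of $S$. Set $T_l=F_l^{-1}(u_l)$, where $F_l^{-1}$ is the conditional quantile function of $T_l$ given $(S,T_1,\dots,T_{l-1})$. Put $M_l=F_l^{-1}(1/2)$ and $\xi_l=\mathrm{sign}(u_l-1/2)$.

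Monotonicity of $F_l^{-1}$ gives $\xi_l(T_l-M_l)=|T_l-M_l|$. Also $\mathbb E[\xi_lM_l]=0$, since $\xi_l$ is independent of $M_l$. The chain rule, (C.2) and (C.1) yield
$$\mathbb E\langle\xi,T\rangle=\sum_l\mathbb E|T_l-M_l|\ge\frac{H(T\mid S)-p\log3}{\log2}\ge p.$$

Choose $\xi_0\in\{-1,1\}^p$ with $\mathbb E[\langle\xi_0,T\rangle\mid\xi=\xi_0]\ge p$. Let $\mu$ be the law of $(U,D)=(\gamma S,\gamma T)$ given $\xi=\xi_0$. Under $\mu$:

- $f(U+D)=f(U-D)$ and $\|D\|\le q\Delta$ almost surely;
- $\|\mathbb E_\mu D\|\ge\gamma p/\|\xi_0\|=\Delta$;
- $U$ is $a$-sub-Gaussian, because $\xi$ is independent of $S$.

**Step 3. A tilt that makes the difference sub-Gaussian.** Since $D$ is bounded, the function
$$\Phi(y)=\log\mathbb E_\mu e^{16\langle y,D\rangle}-8\|y\|^2$$
has a global maximizer. Call it $\theta$. By Jensen's inequality,
$$\Phi(\theta)\ge\Phi(\mathbb E_\mu D)\ge8\|\mathbb E_\mu D\|^2\ge8\Delta^2.$$
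Define a probability measure $\nu$ by
$$\frac{d\nu}{d\mu}=\exp\big(16\langle\theta,D\rangle-8\|\theta\|^2-\Phi(\theta)\big)\le e^{8\|D\|^2}\le e^{8q^2\Delta^2}.\tag{C.3}$$
The inequality $\Phi(\theta+t/16)\le\Phi(\theta)$ reads
$$\mathbb E_\nu e^{\langle t,D-\theta\rangle}\le e^{\|t\|^2/32}\qquad\text{for all }t.\tag{C.4}$$
In particular $\mathbb E_\nu D=\theta$, so $\|\theta\|\le q\Delta$. Moreover
$$0\le\mathbb E_\nu\log\frac{d\nu}{d\mu}=8\|\theta\|^2-\Phi(\theta),$$
so $\|\theta\|\ge\Delta$.

**Step 4. The effect on the midpoint.** Let $r=1/(16a^2)\ge1$ and $\beta=64q^4\Delta^4/p$. By Jensen's inequality and (C.3),
$$\mathbb E_\nu e^{\langle t,U\rangle}\le\Big(e^{8q^2\Delta^2}\,\mathbb E_\mu e^{r\langle t,U\rangle}\Big)^{1/r}\le\exp\big(2\beta+\|t\|^2/32\big).$$
Put $Z_\pm=U\pm(D-\theta)$. Cauchy–Schwarz and (C.4) give
$$\mathbb E_\nu e^{\langle t,Z_\pm\rangle}\le\exp\big(\beta+\|t\|^2/8\big)\qquad\text{for all }t.\tag{C.5}$$

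**Step 5. The noise.** Note that $\alpha=e^{-\beta}/12$. Draw $(U,D)\sim\nu$. Independently, let $\varepsilon$ be each of $Z_+,-Z_+,Z_-,-Z_-$ with probability $\alpha$, and $0$ with the remaining probability. Then $\varepsilon$ is symmetric, has finite support, and
$$\mathbb Ee^{\langle t,\varepsilon\rangle}=1+2\alpha\sum_\pm\mathbb E_\nu\big[\cosh\langle t,Z_\pm\rangle-1\big].$$
For $\|t\|\ge1$, (C.5) bounds this by
$$1+\tfrac13e^{\|t\|^2/8}\le\tfrac43e^{\|t\|^2/8}\le e^{\|t\|^2/2}.$$
For $0<\|t\|<1$, use $\cosh(sx)-1\le s^2(\cosh x-1)$ with $s=\|t\|$, and apply (C.5) at $\pm t/\|t\|$. This gives the bound $1+\frac13e^{1/8}\|t\|^2\le e^{\|t\|^2/2}$. So $\varepsilon$ is $1$-sub-Gaussian.

Finally, $\theta+Z_+=U+D$ and $-\theta+Z_-=U-D$ have the same color almost surely. If $Q_0$ is the law of this color under $\nu$, then $Q_+\ge\alpha Q_0$ and $Q_-\ge\alpha Q_0$. ∎

### C.2 Proof of Theorem 3.1

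(i) Apply Lemma 3.1 with $B=kN$ to the joint map $f=(f_{i,\omega})_{i\in[k],\,\omega\in[N]}$. The resulting center satisfies $\Delta\le\|\theta\|\le\sqrt p/4$. Let $\eta_1,\dots,\eta_k$ be independent uniform signs, and set the other labels to $1$.

Exact recovery implies $\hat\eta_n\hat\eta_i=\eta_i$ for all $i\le k$. The decoder's input is a function of $f(X_1),\dots,f(X_k)$ and of $(\omega,X_{k+1},\dots,X_n)$. The latter is independent of $(\eta_i,X_i)_{i\le k}$. The probability of success is thus at most
$$\Big(\frac12\sum_v\max\{Q_+(v),Q_-(v)\}\Big)^k\le(1-\alpha_{kN}/2)^k.$$
This is an average over the labels, so the bound holds for some fixed $\eta$.

(ii) Apply Lemma 3.1 with $B=1$ to the common encoder. Conditioning on $\eta_n$ and arguing as in (i) with $k=n-1$ gives the second bound.

For $i\ne l$, the product $\hat\eta_i\hat\eta_l\eta_l$ is a guess of $\eta_i$ based on $f(X_i)$ and independent data. Hence $\mathbb P(\hat\eta_i\hat\eta_l\ne\eta_i\eta_l)\ge\alpha_1/2$. The number of ordered pairs with $\hat\eta_i\hat\eta_l\ne\eta_i\eta_l$ equals $2n^2\ell(1-\ell)\le2n^2\ell$. Therefore $\mathbb E\ell\ge\frac{n-1}{4n}\alpha_1\ge\alpha_1/8$.

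Both arguments apply to decoders that depend on $\theta$ and on the noise law. ∎

### C.3 Proofs of Corollaries 3.1 and 3.2

*Corollary 3.1.* The lower bound is Theorem 3.1(i) with $k=N=1$.

The upper bound is trivial if $\Delta^4<p$. Otherwise take $\delta=\exp(-\Delta^4/p)$, so that $L=\log(np)+\Delta^4/p$. Then
$$\frac{L\log p+\log^2p\sqrt{pL/n}}{\Delta^2}\le\frac{\log p\,\log(np)}{\sqrt p}+\frac{\Delta^2\log p}p+\log^2p\,\sqrt{\frac{\log(np)+1}n}.$$
With suitable constants in (1.3) and in the bound on $\Delta$, the right side is at most $1/C_0$ and $n\ge C_0\log^2p$. So (2.1) holds and Theorem 2.1 applies.

The criterion for $\Psi_1(\Delta)\to0$ follows from the two bounds and monotonicity in $\Delta$. If $\Delta^4/p\to0$, Theorem 3.1(i) gives $\liminf\Psi_1(\Delta)\ge1-(23/24)^k$ for every fixed $k$. Hence $\Psi_1(\Delta)\to1$. ∎

*Corollary 3.2.* For the upper bound, run the scheme of Section 2 with $N$ equal to the power of two in $[10^4J/\delta,\,2\cdot10^4J/\delta)$. Its uniform seed consists of $\log_2N$ fair bits.

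For the lower bound, suppose $N\le(\epsilon/40)\log_2p$ and take $k=20$. Then $q_{kN}^4\le12^4p^{2\epsilon}$, so $q_{kN}^4\Delta^4/p\le12^4p^{-2\epsilon}$. For large $p$, Theorem 3.1(i) applies and gives
$$\Psi_N(\Delta)\ge1-(23/24)^{20}-o(1)>1/2.$$
A scheme with $b$ random bits has $N\le2^b$, which proves the claim. ∎

## Appendix D. Technical Lemmas

**Lemma D.1 (Sub-Gaussian tails).** Let $\xi\in\mathbb R^d$ be $s$-sub-Gaussian, and let $v$ be independent of $\xi$. For $u>0$,
$$\mathbb P\big(\langle v,\xi\rangle>s\|v\|\sqrt{2u}\big)\le e^{-u},\qquad\mathbb P\big(\|\xi\|>2s\sqrt{d+u}\big)\le e^{-u}.$$

*Proof.* The first bound is Chernoff's, conditionally on $v$. For an independent $g\sim N(0,I_d)$,
$$\mathbb Ee^{\|\xi\|^2/(4s^2)}=\mathbb Ee^{\langle g,\xi\rangle/(s\sqrt2)}\le\mathbb Ee^{\|g\|^2/4}=2^{d/2}.$$
Markov's inequality gives the second bound. ∎

**Lemma D.2 (Dictionaries).** For every integer $1\le h\le p$, there is a set $\mathcal W$ of at most $p5^h$ unit vectors with $\max_{w\in\mathcal W}\langle w,x\rangle\ge\frac12\sqrt{h/p}\,\|x\|$ for all $x\in\mathbb R^p$.

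*Proof.* Split $[p]$ into $\lceil p/h\rceil\le2p/h$ blocks of size at most $h$. In each block, take a $1/2$-net of the unit sphere with at most $5^h$ points, and let $\mathcal W$ be the union of these nets. Some block of $x$ has norm at least $\sqrt{h/(2p)}\,\|x\|$. Some net point has inner product at least $7/8$ with the direction of that block. ∎

**Lemma D.3 (Few bad matrices).** Let $p\ge3$, $1\le k\le p$ and $\log|\mathcal I|\le k/64$. There are matrices $A_\iota\in\mathbb R^{k\times p}$, $\iota\in\mathcal I$, with $\|A_\iota\|_{op}\le1$ and
$$\#\Big\{\iota:\|A_\iota v\|<\tfrac16\sqrt{k/p}\,\|v\|\Big\}\le17p/k\qquad\text{for all }v\in\mathbb R^p.$$

*Proof.* We use [5, Theorem II.13]. For a $d_1\times d_2$ standard Gaussian matrix with $d_1\ge d_2$, each of the events
$$s_{\max}>\sqrt{d_1}+\sqrt{d_2}+t,\qquad s_{\min}<\sqrt{d_1}-\sqrt{d_2}-t$$
has probability at most $e^{-t^2/2}$, where $s_{\max}$ and $s_{\min}$ are the extreme singular values.

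Let $M_\iota$ be independent $k\times p$ standard Gaussian matrices. All of them have operator norm at most $3\sqrt p$, except with probability $|\mathcal I|e^{-p/2}\le e^{-p/4}$.

Put $b=\lceil16p/k\rceil\le17p/k$. A stack of $b$ distinct matrices has $bk\ge16p$ rows, so it has $s_{\min}\ge\sqrt{bk}/2$ except with probability $e^{-bk/32}$. This holds for all stacks at once, except with probability $|\mathcal I|^be^{-bk/32}\le e^{-p/4}$.

Since $2e^{-p/4}<1$, some realization has both properties. Set $A_\iota=M_\iota/(3\sqrt p)$. Among any $b$ indices, at least one satisfies $\|M_\iota v\|^2\ge k\|v\|^2/4$, that is, $\|A_\iota v\|\ge\frac16\sqrt{k/p}\,\|v\|$. ∎
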